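# Learning from Incomplete Data with Signed Imputations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel learning when each training attribute is observed independently with probability $p$, test instances are complete, and the data distribution is arbitrary. For the Gaussian kernel of any bandwidth, and more generally for normalized nonnegative product kernels, we show that $(2b/\epsilon)^{O(1/p)}$ incomplete examples suffice to come within $\epsilon$ of the least squared risk among functions of norm at most $b$. This number does not depend on the dimension, the running time is polynomial, and the exponent has the optimal order. The method approximates the kernel mean embedding of the complete data by imputations with weights of both signs. We prove that the same approximation with nonnegative weights is NP-hard for every $p<1$, although polynomially many examples suffice for it. In this sense, learning from incomplete data is strictly easier than imputing them.

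## 1. Introduction

Training data are often less complete than the instances to which a predictor will be applied. Dick, Haider, and Scheffer (2008) train Gaussian kernel machines after deleting 85% of the training values at random. They argue that estimating the distribution of the missing values is an unnecessarily hard detour, and optimize a weighted set of imputations together with the predictor. They prove that finitely many imputations suffice for their criterion. Two questions remain. Can the predictor that complete data would give be recovered efficiently, without assumptions on the distribution? And is this really easier than imputation?

Earlier work on the first question falls into three groups.

The first group models the inputs, either parametrically (Smola et al., 2005) or through smoothness assumptions. The density estimator of Basteri et al. (2026) has a rate whose exponent deteriorates with the dimension $d$. Its guarantee for the joint distribution also carries the inverse probability of a complete example, here $p^{-d}$.

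The second group removes the bias by inverse probability weighting (Cesa-Bianchi et al., 2011; Loh & Wainwright, 2012; Goel et al., 2019). With this technique and a matching lower bound, Kou et al. (2026) determine the sample complexity of margin halfspaces on the unit ball. For the Gaussian kernel, the variance of the unbiased correction can grow exponentially with the squared radius of the data in units of the bandwidth, and hence with $d$.

The third group accepts a small bias. Simulation-extrapolation (Cook & Stefanski, 1994) degrades the data further and extrapolates back. Genans and Scornet (2026) apply it to missing values and cancel the leading orders of the bias in the missingness rate. Closest to our work is *lossy population recovery* (Dvir et al., 2012; Moitra & Saks, 2013; Polyanskiy et al., 2017; De et al., 2020). It finds the probabilities of all strings under a distribution on $\{0,1\}^d$ at a cost of $\epsilon^{-\Theta(1/p)}$ in the accuracy. We take from it the use of analytic continuation, and of a candidate list that is alternately extended and pruned. Those algorithms search for heavy atoms. Continuous data need not have any, and a kernel learner needs the expectations of a whole ball of functions.

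We answer both questions positively.

- The kernel mean embedding can be estimated in norm, in polynomial time, by a signed combination of completed instances (Theorem 1).
- Kernel ridge regression can be carried out in polynomial time from a number of examples that is independent of $d$ (Theorem 2). Logistic regression and the support vector machine also have dimension-free bounds, with a worse dependence on the other parameters. The exponent $1/p$ is necessary for regression (Theorem 3).
- Unless NP = RP, no efficient method achieves the guarantee of Theorem 1 with nonnegative weights, or even reproduces the low-order moments (Theorem 4).

We know of no earlier distribution-free learner for the Gaussian kernel that is polynomial in $d$ and $1/\epsilon$ at arbitrary bandwidth.

Section 2 fixes the setting. Section 3 introduces signed imputations and an optimization problem for their weights, and Section 4 shows that its solution is accurate. Section 5 derives the learners, Section 6 proves the lower bounds, and Section 7 concludes.

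## 2. Problem Setting

Pairs $(X,Y)$ are drawn independently from an unknown distribution $P$ on $\mathcal X_1\times\dots\times\mathcal X_d\times\mathcal Y$. An *incomplete example* consists of $Y$, a mask $O\in\{0,1\}^d$, and the values $X_l$ with $O_l=1$. The $O_l$ are independent of each other and of $(X,Y)$, and equal 1 with a known probability $p>0$. Known unequal rates of at least $p$ reduce to this case by discarding values. The spaces $\mathcal X_l$ are arbitrary, so an attribute may be a whole view of the instance.

The kernel is a product
$$k(x,x')=\prod_{l=1}^d k_l(x_l,x_l'),\qquad k_l\ge0,\quad k_l(u,u)=1,$$
of measurable positive semidefinite kernels with separable feature spaces. Its feature map is $\phi(x)=\bigotimes_l\phi_l(x_l)\in\mathcal H$. Examples are the Gaussian and the $\ell_1$-Laplace kernel with arbitrary bandwidths. Every integer power $k^j$ is again of this form.

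Let $R(f)=\mathbb E\,\ell(Y,f(X))$ be the risk on complete instances. Our target is the solution of the following problem.

**Optimization Problem 1 (Complete data).** *Given $\eta\in(0,1]$, over $f\in\mathcal H$, minimize $J(f)=R(f)+\eta\|f\|^2$. Call the minimizer $f_\eta$.*

We compare instances by
$$D(x,x')=\sum_l\big(1-k_l(x_l,x_l')\big)=\tfrac12\sum_l\|\phi_l(x_l)-\phi_l(x_l')\|^2 .$$
Then $\sqrt D$ is a pseudometric, $D\le d$, and $k\le e^{-D}$. Write $\mathcal B(x,r)=\{x':D(x,x')\le r\}$. Let $a_0$ and $r_0\ge3$ be known with $X\in\mathcal B(a_0,r_0)$ almost surely. This is no restriction, since any $a_0$ works with $r_0=d+2$.

Throughout, $\epsilon\in(0,1]$, $\delta\in(0,\frac12]$, and
$$\Gamma=\ln r_0\cdot\ln\frac{\ln r_0}{\delta}.$$
The letter $C$ denotes absolute constants that may differ between occurrences. Running times count elementary real operations and evaluations of the $k_l$.

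We repeatedly use a consequence of McDiarmid's inequality. If $V_1,\dots,V_n$ are i.i.d. in a Hilbert space and $\|V_i\|\le W$, then with probability at least $1-\delta$,
$$\Big\|\frac1n\sum_iV_i-\mathbb EV_1\Big\|\le \frac{W\big(1+\sqrt{2\ln(1/\delta)}\big)}{\sqrt n}. \tag{1}$$

## 3. Completing the Data with Signed Weights

Fix a measurable $g:\mathcal Y\to[-1,1]$. We aim to estimate the embedding
$$\mu=\mathbb E[g(Y)\phi(X)].$$

Let $a$ be a complete instance, called an *anchor*, and let $z\in[0,p]$. Given an incomplete example, keep each observed value independently with probability $z/p$, and take all other values from $a$. We call the result a *hybrid* and denote it by $\omega(a,z)$. Unlike an ordinary imputation, a hybrid may overwrite observed values. For any product map $\psi=\bigotimes_l\psi_l$,
$$\mathbb E\big[\psi(\omega(a,z))\mid X,Y\big]=\bigotimes_l\big((1-z)\psi_l(a_l)+z\psi_l(X_l)\big). \tag{2}$$
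The right side is a polynomial in $z$ whose value at $z=1$ is $\psi(X)$. We extrapolate to that value by classical Blaschke product interpolation on the disc
$$\Delta=\{z\in\mathbb C:|z|^2\le\tfrac43\operatorname{Re}z\}.$$

**Lemma 1.** *Let $\tau\in(0,\frac12]$ and $m=\lceil4p^{-1}\ln(1/\tau)\rceil$. There are explicit $z_1,\dots,z_m\in(0,p]$ and real $c_j$ with $\sum_j|c_j|\le W(\tau):=\tau^{-19/p}$ such that every polynomial $H$ with coefficients in a complex Hilbert space satisfies*
$$\Big\|H(1)-\sum_jc_jH(z_j)\Big\|\le\tau\max_{z\in\Delta}\|H(z)\|.$$

*Proof.* The map $z(\zeta)=2(1-\zeta)/(2-\zeta)$ takes the closed unit disc onto $\Delta$, with $z(0)=1$. Put $\zeta_j=1-\frac p4(1+j/m)$, so that $z_j:=z(\zeta_j)\in(0,p]$. Define
$$\pi(\zeta)=\prod_{j=1}^m\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad c_j=-\frac{\pi(0)}{\zeta_j\pi'(\zeta_j)}.$$
By the residue theorem,
$$H(1)-\sum_jc_jH(z_j)=\frac{\pi(0)}{2\pi i}\oint_{|\zeta|=1}\frac{H(z(\zeta))}{\zeta\,\pi(\zeta)}\,d\zeta .$$
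The error bound follows because $|\pi(\zeta)|=1$ on the circle and $|\pi(0)|\le e^{-pm/4}\le\tau$.

Since $1-\zeta_i\zeta_j\le p$, we have $|\pi'(\zeta_j)|\ge(j-1)!\,(m-j)!/(4m)^{m-1}$. Together with $\zeta_j\ge\frac12$, this gives
$$\sum_j|c_j|\le\frac{2(8m)^{m-1}}{(m-1)!}\le(8e)^m\le\tau^{-19/p}.\qquad\square$$

For one incomplete example, define $T_a\psi=\sum_jc_j\psi(\omega(a,z_j))$. When $X$ is far from $a$, $T_a\phi$ may be badly biased. The key observation is that the bias is uniformly small in a weaker norm attached to $a$. Let $\Pi_l$ be the orthogonal projection onto $\phi_l(a_l)$, and put
$$M_a=\bigotimes_l\big(\Pi_l+2^{-1/2}(I-\Pi_l)\big).$$
This operator is self-adjoint and invertible, and has norm 1.

**Lemma 2.** *The bias $\|\mathbb E[T_a\psi\mid X,Y]-\psi(X)\|$ is at most*

1. *$\tau$ for $\psi=e^{-\theta D(\cdot,a)}$ with $\theta\ge0$;*
2. *$\tau$ for $\psi=M_a\phi$;*
3. *$\tau e^{D(X,a)/2}$ for $\psi=\phi$.*

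*Moreover, $\|M_a^{-1}\phi(x)\|\le e^{D(x,a)}$ for all $x$.*

*Proof.* We bound the factors of (2) for $z\in\Delta$ and apply Lemma 1. In case 1, each factor is $t+(1-t)(1-z)$ for some $t\in[0,1]$, and $|1-z|\le1$.

For the other cases, let $u=1-k_l(X_l,a_l)\in[0,1]$. Write $\phi_l(X_l)=(1-u)\phi_l(a_l)+w$, where $w\perp\phi_l(a_l)$ and $\|w\|^2=u(2-u)$. In case 2, the squared norm of the factor is
$$|1-zu|^2+\tfrac12|z|^2\|w\|^2=1-u\big(2\operatorname{Re}z-(1+\tfrac u2)|z|^2\big)\le1 .$$
In case 3, it is
$$|1-zu|^2+|z|^2\|w\|^2=1+2u(|z|^2-\operatorname{Re}z)\le e^u,$$
because $|z|^2-\operatorname{Re}z\le\frac49$ on $\Delta$. Finally, the factors of $M_a^{-1}\phi$ have squared norm $(1-u)^2+2u(2-u)\le e^{2u}$. $\square$

Let $\hat\mu_a$ be the sample average of $g(Y)T_a\phi$ with $\tau=\xi/2$, for an accuracy $\xi\le\frac12$. By case 2 and (1), $\xi^{-C/p}\ln(1/\delta)$ examples give
$$\|M_a(\hat\mu_a-\mu)\|\le\xi \tag{3}$$
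with probability at least $1-\delta$. Each anchor thus provides a local estimate of $\mu$. We combine several of them by seeking a vector of small norm that agrees with all.

**Optimization Problem 2 (Signed imputations).** *Given anchors $A$, complete instances $\omega_i$, and $\gamma_1,\gamma_2>0$, write $v_\beta=\sum_i\beta_i\phi(\omega_i)$. Over all real vectors $\beta$, minimize*
$$F(\beta)=\|v_\beta\|^2+\gamma_1\sum_{a\in A}\|M_a(v_\beta-\hat\mu_a)\|^2+\gamma_2\|\beta\|_2^2 .$$

This is a ridge regression problem. Its coefficients are computable from
$$\langle M_a\phi(x),M_a\phi(x')\rangle=\prod_l\tfrac12\big(k_l(x_l,x_l')+k_l(x_l,a_l)k_l(a_l,x_l')\big).$$

## 4. Solving the Estimation Problem

We first show that Optimization Problem 2 recovers $\mu$ when the anchors cover the dense regions of $P$. We then give an algorithm that finds such anchors.

### 4.1. Accurate Solution with Finite Combination

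**Definition 1.** *Let $\alpha\in(0,\frac14]$ and $\lambda=\ln(1/\alpha)$. A point $x\in\mathcal B(a_0,r_0)$ is* heavy *if $\Pr[X\in\mathcal B(x,\lambda)]\ge\alpha$. An* $\alpha$-cover *is a set $A$ of at most $\alpha^{-5}$ anchors such that the balls $\mathcal B(a,324\lambda)$, $a\in A$, together contain all heavy points.*

Lemma 3 below computes an $\alpha$-cover from $\alpha^{-C/p}\Gamma$ examples.

**Theorem 1.** *From $n=(2/\epsilon)^{C/p}\Gamma$ incomplete examples, one can compute in time $dn^C$ at most $(2/\epsilon)^{C/p}\ln(1/\delta)$ complete instances $\omega_i$ and real weights $\beta_i$ such that, with probability at least $1-\delta$,*
$$\Big\|\sum_i\beta_i\phi(\omega_i)-\mathbb E[g(Y)\phi(X)]\Big\|\le\epsilon .$$

*Proof.* We use two covers. A coarse one supplies the anchors of Optimization Problem 2, and a fine one supplies the instances. Put
$$\alpha=\epsilon^2/17,\qquad\xi=\alpha^{655},\qquad\alpha'=\xi^2/9 .$$
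Compute an $\alpha$-cover $A$, an $\alpha'$-cover $A'$, and estimates satisfying (3) for all $a\in A$. Each of these three stages, and Step 2 below, uses fresh examples and is allowed failure probability $\delta/4$. We argue on the event that all four succeed.

*Step 1: The uncovered part is negligible.* Let $U=\bigcup_{a\in A}\mathcal B(a,324\lambda)$. A point $x\in\mathcal B(a_0,r_0)\setminus U$ is not heavy. Hence $\mathbb E\,k(x,X')\le\alpha+e^{-\lambda}=2\alpha$ for an independent copy $X'$ of $X$. As $k\ge0$,
$$\big\|\mathbb E[g(Y)\mathbf 1_{X\notin U}\phi(X)]\big\|^2\le\mathbb E[\mathbf 1_{X\notin U}k(X,X')]\le2\alpha. \tag{4}$$
For $x\in\mathcal B(a,324\lambda)$ and $h\in\mathcal H$, Lemma 2 gives
$$|\langle\phi(x),h\rangle|=|\langle M_a^{-1}\phi(x),M_ah\rangle|\le\alpha^{-324}\|M_ah\|.$$
Therefore, reading an empty maximum as zero,
$$|\langle\mu,h\rangle|\le\sqrt{2\alpha}\,\|h\|+\alpha^{-324}\max_{a\in A}\|M_ah\|. \tag{5}$$

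*Step 2: A good weight vector exists.* Let $\tau=(\alpha')^{163}$ and $W=W(\tau)$, and draw $C(W/\alpha')^2\ln(1/\delta)$ examples. As the instances $\omega_i$, take all their hybrids $\omega(a,z_j)$ with $a\in A'$ and $j\le m$.

Let $U'$ be the set covered by $A'$, and let $a(x)$ be the nearest anchor to $x$ in $A'$. The sample average of
$$g(Y)\,\mathbf 1_{X\in U'}\,T_{a(X)}\phi$$
has the form $v_{\beta'}$ with $\|\beta'\|_1\le W$. The learner cannot compute $\beta'$, but only its existence matters. The error of $v_{\beta'}$ has three parts. The uncovered part is at most $\sqrt{2\alpha'}$, by (4) for $A'$. The bias is at most $\tau(\alpha')^{-162}=\alpha'$, by case 3 of Lemma 2. The sampling error is at most $\alpha'$, by (1). Thus
$$\|v_{\beta'}-\mu\|\le3\sqrt{\alpha'}=\xi .$$

*Step 3: The minimizer is accurate.* Let $\beta$ solve Optimization Problem 2 with $\gamma_1=\alpha^5/\xi$ and $\gamma_2=\xi/W^2$. By (3), $|A|\le\alpha^{-5}$, and $\|\mu\|\le1$,
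$$F(\beta)\le F(\beta')\le(\|\mu\|+\xi)^2+4\xi+\xi\le\|\mu\|^2+8\xi\le2 .$$
Put $h=v_\beta-\mu$. The second term of $F$ and (3) give $\|M_ah\|\le\sqrt{2/\gamma_1}+\xi\le2\alpha^{325}$ for all $a\in A$. The first term and (5) then give
$$\|h\|^2=\|v_\beta\|^2-\|\mu\|^2-2\langle\mu,h\rangle\le8\xi+2\sqrt{2\alpha}\,\|h\|+4\alpha .$$
Since $2\sqrt{2\alpha}\|h\|\le4\alpha+\|h\|^2/2$, we obtain $\|h\|^2\le16\xi+16\alpha\le\epsilon^2$.

All accuracies used are at least $(\epsilon/2)^C$, which yields the stated sizes and running time. $\square$

For $p<1$, a factor of order $\ln d$ cannot be removed from Theorem 1. Take the Gaussian kernel and let $P$ be a point mass at an unknown vertex of a large cube. An estimate of $\mathbb E\phi(X)$ within $\frac12$ identifies the vertex. This requires every attribute to be observed at least once, and hence $\Omega_p(\ln d)$ examples.

### 4.2. Iterative Algorithm for the Anchors

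Algorithm 1 starts from a single anchor and halves the covering radius in each round. It improves anchors by overwriting them with observed values, and prunes the results by their kernel density.

> **Algorithm 1.** Compute an $\alpha$-cover.
>
> *Initialization:* $A\leftarrow\{a_0\}$, $r\leftarrow r_0$, $s=\lceil6/p\rceil$, $\delta'=\delta/(2\log_2r_0)$.
>
> **while** $r>256\lambda$ **do**, with $\rho=r/64$:
>
> 1. Draw $\lceil2\alpha^{-s}\ln\frac1{\alpha\delta'}\rceil$ groups of $s$ fresh examples. For each $a\in A$ and each group, form a candidate by overwriting $a$ with the observed values of the group's examples, one example after another.
> 2. From fresh examples, estimate $\kappa(a')=\mathbb E\,e^{-\lambda D(X,a')/\rho}$ within $\alpha^4/4$ for all candidates $a'$. Discard those whose estimate is below $3\alpha^4/4$.
> 3. Let $A$ be a maximal set of remaining candidates with pairwise $D>21\rho$, truncated to at most $\alpha^{-5}$ elements.
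> 4. $r\leftarrow r/2$.

**Lemma 3.** *Algorithm 1 uses $n=\alpha^{-C/p}\Gamma$ examples and time $dn^C$. It returns an $\alpha$-cover with probability at least $1-\delta$.*

*Proof.* Fix a maximal set $Q$ of heavy points with pairwise $D>4\lambda$. The balls $\mathcal B(x,\lambda)$, $x\in Q$, are disjoint, so $|Q|\le1/\alpha$. We show that each round preserves the following invariant with probability at least $1-2\delta'$: every $x\in Q$ has an anchor $a\in A$ with $D(x,a)\le r$. The invariant holds initially.

Fix such $x$ and $a$. With probability at least $\alpha^s$, all instances of a given group lie in $\mathcal B(x,\lambda)$. Condition on instances for which this is so. Each entry of the candidate $a'$ comes from $a$ with probability $(1-p)^s$, and from the $i$-th instance with probability $p(1-p)^{s-i}$. Because $D$ is a sum over attributes,
$$\mathbb E\,D(a',x)\le e^{-6}r+\lambda\le\rho/2 .$$
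So $D(a',x)\le\rho$ with conditional probability at least $\frac12$. By the choice of the number of groups, every $x\in Q$ has such a candidate, except with probability $\delta'$.

By case 1 of Lemma 2, inequality (1), and a union bound over the candidates, step 2 reaches its accuracy with $\alpha^{-C/p}\ln(1/\delta')$ examples, except with probability $\delta'$.

If $D(a',x)\le\rho$, then $\mathcal B(x,\lambda)\subseteq\mathcal B(a',9\rho/4)$, because $\lambda\le\rho/4$. Hence $\kappa(a')\ge\alpha^4$, and $a'$ survives. Conversely, every survivor satisfies
$$\alpha^4/2\le\kappa(a')\le\Pr[X\in\mathcal B(a',5\rho)]+\alpha^5,$$
so this ball has mass at least $\alpha^5$. The balls of the anchors selected in step 3 are disjoint, and therefore no truncation occurs. By maximality, each $x\in Q$ has a new anchor within $(1+\sqrt{21})^2\rho\le r/2$.

There are at most $\log_2r_0$ rounds. At the end $r\le256\lambda$, and every heavy point lies within $(2+16)^2\lambda=324\lambda$ of an anchor. $\square$

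The comparisons in Algorithm 1 tolerate small errors, and the term $\gamma_2\|\beta\|_2^2$ gives Optimization Problem 2 a polynomial condition number. The method therefore does not rely on exact real arithmetic.

## 5. Example Learners

We consider three losses, each with a cost parameter $S$.

| Learner | Loss $\ell(y,t)$ | $S$ |
|---|---|---|
| Kernel ridge regression | $(y-t)^2$, $y\in[-1,1]$ | $2/(\epsilon\eta)$ |
| Logistic regression | $\ln(1+e^{-yt})$, $y=\pm1$ | $(2/(\epsilon\eta))^{1/\sqrt\eta}$ |
| Support vector machine | $\max(0,1-yt)$, $y=\pm1$ | $\exp(\epsilon^{-2}\eta^{-3/2})$ |

**Theorem 2.** *For each of these losses and every distribution $P$:*

*(a) From $n=S^{C/p}\Gamma$ incomplete examples, one can compute in time $dn^C$ a finite kernel expansion $\hat f$ with $\|\hat f-f_\eta\|\le\epsilon$, with probability at least $1-\delta$.*

*(b) From $n=S^{C/p}$ incomplete examples, one obtains a predictor $\hat f$ that can be evaluated in time $dn^C$ and satisfies $\mathbb E|\hat f(x)-f_\eta(x)|\le\epsilon$ at every instance $x$.*

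For the proof we allow an extra label $\bot$ with $\ell(\bot,\cdot)=0$. Since $\ell\ge0$ and $\ell(y,0)\le1$, we have $\|f_\eta\|\le B:=\eta^{-1/2}$, and so $|f_\eta|\le B$ everywhere. Continuing the squared loss by its tangents outside $[-B,B]$ thus leaves $f_\eta$ unchanged. After this change, all three losses are $G$-Lipschitz in $t$ with $G=4B$.

### 5.1. Learning a Kernel Expansion

*Proof of (a).* Put $\xi=\eta\epsilon^2/4$. We first find a polynomial $q(y,t)=\sum_{j=0}^mq_j(y)(t/B)^j$, with $m$ and all $|q_j|$ at most $S^C$, such that
$$\ell(y,t)+q(y,t)(t'-t)\le\ell(y,t')+\xi\qquad\text{for }t,t'\in[-B,B]. \tag{6}$$

- For the squared loss, take $q=2(t-y)$.
- The derivative of the logistic loss is analytic and bounded by 1 in the strip $|\operatorname{Im}t|\le\pi/2$. Its Chebyshev series on $[-B,B]$, truncated at degree $O(B\ln(B/\xi))$, has error at most $\xi/(2B)$. This gives (6).
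- For the hinge loss, write $t=B\cos\theta$ and $t^*=B\cos(\theta+\Theta)$. Let the density of $\Theta$ be the Jackson kernel, an even nonnegative trigonometric polynomial of degree at most $m$ with $\mathbb E|\Theta|\le C/m$. For a subgradient $\ell'$, the function $q(y,t)=\mathbb E\,\ell'(y,t^*)$ is a polynomial of degree at most $m$. By convexity,
$$\ell(y,t')\ge\ell(y,t)+\ell'(y,t^*)(t'-t)-2|t-t^*|.$$
Taking expectations gives (6) with $m=O(B/\xi)$.

In the last two cases $|q|\le2$ on $[-B,B]$, so $|q_j|\le e^{O(m)}\le S^C$. For the label $\bot$, take $q=0$.

Now put $v(f)=2\eta f+\mathbb E[q(Y,f(X))\phi(X)]$. For $\|f\|\le B$, inequality (6) gives
$$J(f)-J(f_\eta)\le\langle v(f),f-f_\eta\rangle+\xi .$$
The $j$-th term of the expectation in $v(f)$ is the contraction of $\mathbb E[q_j(Y)\phi(X)^{\otimes(j+1)}]$ with $(f/B)^{\otimes j}$. Estimate this tensor within $\xi/(B(m+1))$ by Theorem 1. Here the kernel is $k^{j+1}$, the radius is $(j+1)r_0$, the failure probability is $\delta/(m+1)$, and $g$ is a rescaling of $q_j$. We obtain
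$$\hat v(f)=2\eta f+\sum_{j,i}\beta_{ji}\big(f(\omega_{ji})/B\big)^j\phi(\omega_{ji}),$$
with $\|\hat v(f)-v(f)\|\le\xi/B$ simultaneously for all $\|f\|\le B$. In particular, $\|\hat v(f)\|\le V$ for some $V\le S^C$.

Run $N=\lceil(BV/\xi)^2\rceil$ steps of projected gradient descent on this ball, starting at 0, with directions $\hat v$ and step size $B/(V\sqrt N)$. Telescoping $\|f_t-f_\eta\|^2$ gives
$$\frac1N\sum_t\langle\hat v(f_t),f_t-f_\eta\rangle\le\frac{BV}{\sqrt N}\le\xi .$$
By convexity, the average iterate $\hat f$ satisfies $\eta\|\hat f-f_\eta\|^2\le J(\hat f)-J(f_\eta)\le4\xi=\eta\epsilon^2$. All iterates are kernel expansions over the $\omega_{ji}$. $\square$

### 5.2. Anchoring at the Test Instance

The dimension enters part (a) only through the initial radius $r_0$. A test instance is complete, so it can serve as $a_0$, and we may ignore examples that are far from it. We cut at a random radius, a standard device in metric partitioning (Calinescu et al., 2005).

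*Proof of (b).* Fix $x$. Draw $\rho$ uniformly from $[0,r_0]$, where $r_0$ is chosen below. Call an example *inner* if $D(X,x)\le\rho$ and *outer* otherwise. Let $J_{\rm in}$ and $J_{\rm out}$ be $J$ with the loss counted only on inner or on outer examples, respectively. Let $f_{\rm in}$ and $f_{\rm out}$ be their minimizers.

*Step 1: The outer examples hardly affect the prediction at $x$.* Put
$$\chi=\mathbb E\big[k(X,X')\,\mathbf 1_{X\text{ inner}}\mathbf 1_{X'\text{ outer}}\big].$$
By the triangle inequality for $\sqrt D$, the cut separates given $X$ and $X'$ with probability at most $2\sqrt{D(X,X')/r_0}$. Since $2\sqrt De^{-D}\le1$, we get $\mathbb E_\rho\chi\le r_0^{-1/2}$.

We use the general representer theorem (Steinwart & Christmann, 2008, Theorem 5.8). For a convex $G$-Lipschitz loss, it states that the regularized minimizer equals $\mathbb E[h(X,Y)\phi(X)]$, where $-2\eta h$ is a subgradient of the loss. Hence $|h|\le G/(2\eta)$.

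Suppose $u$ and $v$ have such representations, supported on the inner and the outer examples, respectively. Then
$$\begin{aligned}|J(u+v)-J_{\rm in}(u)-J_{\rm out}(v)|&\le G\,\mathbb E\big[\mathbf 1_{\rm inner}|v(X)|+\mathbf 1_{\rm outer}|u(X)|\big]+2\eta|\langle u,v\rangle|\\&\le 3G^2\chi/(2\eta).\end{aligned}$$
Apply this to the pair $(f_{\rm in},f_{\rm out})$, and to the pair $(u,v)$ obtained by splitting the representation of $f_\eta$. Since $J(f_\eta)\le J(f_{\rm in}+f_{\rm out})$ and $J_{\rm out}(v)\ge J_{\rm out}(f_{\rm out})$,
$$\eta\|u-f_{\rm in}\|^2\le J_{\rm in}(u)-J_{\rm in}(f_{\rm in})\le3G^2\chi/\eta .$$
Also $|v(x)|\le Ge^{-\rho}/(2\eta)$. Averaging over $\rho$ gives
$$\mathbb E_\rho|f_\eta(x)-f_{\rm in}(x)|\le3G\eta^{-1}r_0^{-1/4}.$$

*Step 2: The cut can be made from incomplete examples.* Write $D=D(X,x)$. The observable quantity $\hat D=p^{-1}\sum_lO_l(1-k_l(X_l,x_l))$ has conditional mean $D$ and conditional variance at most $D/p$.

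If $D\le2r_0$, the tests $D\le\rho$ and $\hat D\le\rho$ disagree with probability at most $\mathbb E|\hat D-D|/r_0\le\sqrt{2/(pr_0)}$. If $D>2r_0$, disagreement requires $\hat D\le D/2$. By Chebyshev's inequality, this has probability at most $\min\{1,2/(pr_0)\}\le\sqrt{2/(pr_0)}$.

*Step 3: The predictor.* Replace each example with $\hat D>\rho$ by $(x,\bot)$, keeping its mask. Run the learner of part (a) with $a_0=x$, accuracy $\epsilon/4$, and $\delta=\epsilon/(8B)$. Return the value of its output at $x$, which always lies in $[-B,B]$.

If the replacement were decided by $D$, then given $\rho$ the learner would receive i.i.d. incomplete examples from a distribution on $\mathcal B(x,r_0)$ with regularized risk $J_{\rm in}$. Hence
$$\mathbb E|\hat f(x)-f_\eta(x)|\le\frac\epsilon4+2B\delta+2Bn\sqrt{\frac2{pr_0}}+\frac{3G}{\eta\,r_0^{1/4}},$$
where $n\le S^{C/p}\ln^2r_0$. Choosing $r_0=S^{C'/p}$ for a large absolute constant $C'$ makes the right side at most $\epsilon$. The same sample and the same $\rho$ serve for all $x$. $\square$

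**Corollary 1.** *For the squared loss and $b\ge1$, in every dimension, $n=(2b/\epsilon)^{C/p}$ incomplete examples and time $dn^C$ per prediction suffice to achieve*
$$R(\hat f)\le\inf_{\|f\|\le b}R(f)+\epsilon$$
*with probability at least $2/3$.*

*Proof.* For $\eta=\epsilon/(2b^2)$, the risk of $f_\eta$ exceeds the infimum by at most $\epsilon/2$. Part (b) with accuracy $\epsilon/(6G)$ gives $\mathbb E|R(\hat f)-R(f_\eta)|\le\epsilon/6$. Apply Markov's inequality. $\square$

## 6. Lower Bounds

### 6.1. Regression

The exponent in Corollary 1 has the right order. The proof adapts the lower bounds for population recovery (Polyanskiy et al., 2017; De et al., 2020).

**Theorem 3.** *Fix $p$, let $k$ be a Gaussian kernel, and let $\epsilon$ be sufficiently small. Any learner with the risk guarantee of Corollary 1 for $b=1$ needs at least $\epsilon^{-1/(50p)}$ examples, already in dimension $O(p^{-2}\ln(1/\epsilon))$. This holds whatever its running time and the form of its output.*

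*Proof.* Let $m$ be the largest integer with $36p^2e^{-48p(m+1)}>\epsilon$. Put $\gamma=24p$ and $d=\lceil3m/p\rceil$. Draw $\Lambda$ from the exponential distribution with rate $\gamma/2$. Given $\Lambda$, let the attributes be independent, equal to 0 with probability $e^{-\Lambda/d}$ and to a large number $t$ otherwise.

Under $P_\pm$, the label $Y\in\{-1,1\}$ is conditionally independent of $X$, with mean $\pm L_m(\gamma\Lambda)e^{-\gamma\Lambda/2}$. Here $L_m$ is the Laguerre polynomial, which satisfies $|L_m(u)|\le e^{u/2}$ for $u\ge0$ (Szegő, 1975). Its Laplace transform gives
$$\Phi(w):=\mathbb E_+[Ye^{-w\Lambda}]=\frac\gamma2\,\frac{w^m}{(w+\gamma)^{m+1}} .$$

Let $\theta=\Phi(1)/2$, so that $\epsilon<\theta^2\le1$. We have $\mathbb E_+[Y\mathbf 1_{X=0}]=2\theta$, and hence $\mathbb E_+[Yk(X,0)]\ge\theta$ for large $t$. The function $\pm\theta k(\cdot,0)$ therefore has risk at most $1-\theta^2$ under $P_\pm$. A successful learner must achieve risk below 1. But the two risks of any function $f$ sum to $2+2\mathbb Ef(X)^2\ge2$. The two laws of the sample must thus have total variation distance at least $1/3$.

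Consider a mask with $s\le2pd$ observed attributes, and a pattern of observed values with $i$ nonzero entries. Then
$$\mathbb E_+[Y\mathbf 1_{\rm pattern}]=\mathbb E_+\big[Ye^{-(s-i)\Lambda/d}(1-e^{-\Lambda/d})^i\big].$$
Up to sign, this is an $i$-th difference of $\Phi$ with step $1/d$ inside $[0,2p]$. Since $|\Phi(w)|\le3^{-m}$ for complex $|w|\le6p$, Cauchy's estimate bounds it by $i!\,(4pd)^{-i}3^{-m}$.

Summing over patterns bounds the total variation distance for this mask by $3^{-m}\sum_i\binom si\,i!\,(4pd)^{-i}\le2\cdot3^{-m}$. Larger masks have probability at most $e^{-pd/3}\le e^{-m}$. Hence $3ne^{-m}\ge1/3$, and
$$n\ge\frac{e^m}9\ge\frac1{9e^2}\Big(\frac{36p^2}\epsilon\Big)^{1/(48p)}.\qquad\square$$

### 6.2. Imputation

A two-step method first produces a weighted complete data set $(\omega_i,y_i,\beta_i)$ that stands in for $P$. For regression, a natural requirement is
$$\sup_{\|f\|\le1}\Big|\sum_i\beta_i\big(y_i-f(\omega_i)\big)^2-R(f)\Big|\le\epsilon. \tag{7}$$

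Signed weights achieve (7) in polynomial time. Estimate $\mathbb E[\phi(X)^{\otimes2}]$ and $\mathbb E[Y\phi(X)]$ by Theorem 1, and $\mathbb EY^2$ by a sample mean $s$, each within $\epsilon/4$. Give the instances of the first estimate the label 0. Replace each pair $(\omega,\beta)$ of the second by $(\omega,1,\beta/2)$ and $(\omega,-1,-\beta/2)$. Add $(a_0,\pm1,s/2)$ and $(a_0,0,-s)$. The three groups approximate $\mathbb Ef(X)^2$, $-2\mathbb E[Yf(X)]$, and $\mathbb EY^2$.

Single and multiple imputation produce nonnegative weights, and this makes the task intractable.

**Theorem 4.** *For every rational $p\in(0,1)$ there is a constant $K$ with the following property. Let $k(x,x')=e^{-\|x-x'\|^2/(2d)}$ on $\mathbb R^d$ and $\epsilon=d^{-K}$. Consider a randomized algorithm that runs in time polynomial in $d$, draws incomplete examples with $X\in\{-1,1\}^d$ and $Y=1$, and outputs a weighted data set with all $\beta_i\ge0$. Suppose that for every such distribution, with probability at least $2/3$, the output satisfies one of the following:*

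*(a) $\|\sum_i\beta_i\phi(\omega_i)-\mathbb E\phi(X)\|\le\epsilon$;*

*(b) inequality (7);*

*(c) all its moments of degree at most $K$ are within $\epsilon$ of those of $X$.*

*Then NP = RP.*

The obstacle is computational. By (1), some uniform distribution on $O(\epsilon^{-2})$ vertices has its embedding within $\epsilon/3$ of $\mathbb E\phi(X)$. Exhaustive search for the one closest to an $\epsilon/3$-accurate estimate from Theorem 1 therefore achieves (a) from polynomially many examples. For $p=1$, the sample itself achieves (a).

Matching moments that are given as numbers is known to be hard (see Kurkin et al., 2026), but an imputer also sees examples. Verchand et al. (2026) give evidence of computational gaps for data missing not at random. Our argument follows the pattern of hardness proofs for private synthetic data (Ullman & Vadhan, 2011), with erasure in the role of privacy. It needs a local encoding of an NP witness that reveals nothing under random probing. That idea comes from leakage-resilient circuits (Ishai et al., 2003; Ajtai, 2011). We give a direct construction using the randomization of Kilian (1988).

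*Proof.* We reduce from 4-colouring a graph with $N$ vertices, no isolated vertex, and maximum degree at most 6. This problem is NP-complete, since it contains 4-edge-colouring of 4-regular graphs (Leven & Galil, 1983). We may assume that $N$ is large.

Split the nonidentity elements of the group $S_3$ into four classes: each of the three transpositions, and the pair of 3-cycles $\{\sigma,\sigma^{-1}\}$. Two elements fail to commute exactly when they lie in two different classes, and their commutator is then a 3-cycle. A colouring thus amounts to elements $g_v$ that fail to commute along every edge.

*Step 1: Local constraints.* Let $L=4N$ and $c=2N$. For each vertex take a directed cycle of $L$ arcs. All cycles start at a common node $*$ and are otherwise disjoint. For each edge $uv$ take a grid on $\{0,\dots,L\}^2$ with arcs directed right and up. Identify its top and bottom sides with the cycle of $u$, and its left and right sides with the cycle of $v$. The arc $(s-1,t)\to(s,t)$ has *index* $s$, and the arc $(s,t-1)\to(s,t)$ has index $t$. Every node other than $*$ has degree at most 14.

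A labelling of the arcs by elements of $S_3$ is *valid* if, in each grid, the product around the square $[c-1,c]^2$ is not the identity, and the product around every other unit square is. An arc traversed backwards contributes its inverse. A function $h$ from nodes to $S_3$ *transforms* a labelling by replacing the label $g$ of each arc $a\to a'$ with $h(a)\,g\,h(a')^{-1}$. This conjugates products around closed walks, and so preserves validity.

A valid labelling yields a colouring, with $g_v$ the product along the cycle of $v$. To see this, consider one grid before its sides are identified. Transform it so that the bottom row and all vertical arcs, which form a spanning tree, carry the identity. Validity then leaves exactly one boundary arc with a nonidentity label. Hence the boundary product $g_ug_vg_u^{-1}g_v^{-1}$ is not the identity.

Conversely, a colouring yields a valid labelling $\Sigma$. In the grid of $uv$, put $g_u$ on the horizontal arcs of index $c$, $g_v$ on the vertical arcs of index $c$, and the identity elsewhere.

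*Step 2: The distribution.* Choose $q$ with $3p^q\le2^{-11}$, and put $K=24q$. Encode each label by three signs, and each of these signs as the product of $q$ attributes. Then $d=\Theta_p(N^3)$.

For a colourable graph, define $P$ as follows. Transform $\Sigma$ by a uniformly random $h$ with $h(*)=1$. Then choose each block of $q$ attributes uniformly subject to its product.

*Step 3: Incomplete examples can be simulated without a colouring.* Draw the mask first. Call an arc *exposed* if one of its three blocks is fully observed. The observed values in a block that is not fully observed are uniform and independent of everything else. It therefore suffices to simulate the labels of the exposed arcs.

Call two arcs adjacent if they share a node other than $*$, and call the components of the exposed arcs *clusters*. Each arc has at most 26 neighbours. By traversing a spanning tree, we see that at most $26^{2N}\le2^{10N}$ connected sets of $N$ arcs contain a given arc. Arcs are exposed independently with probability at most $2^{-11}$. So, except with probability $d2^{-N}$, every cluster has fewer than $N$ arcs.

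Assume this. We transform $\Sigma$ on each cluster into a labelling that does not depend on the colouring.

- *The cluster has no node on a cycle.* It then lies in the interior of one grid, say that of $uv$. Take $h_0(s,t)=g\,g_u^{[s\ge c]}g_v^{[t\ge c]}$, where brackets denote indicators and $g$ conjugates the 3-cycle $g_vg_ug_v^{-1}g_u^{-1}$ to $\sigma$. Horizontal arcs of index $c$ at heights $t\ge c$ receive $\sigma$. All other arcs receive the identity.
- *The cluster has a node on a cycle.* Choose $j\in(2N,3N]$ that is not the index of any of its arcs. The cluster is too small to reach $[c,j)^2$ in any grid. On its nodes in the grid of $uv$, put $h_0(s,t)=g_u$ if $s\in[c,j)$, $h_0(s,t)=g_v$ if $t\in[c,j)$, and $h_0(s,t)=1$ otherwise. These definitions agree on the cycles and give $h_0(*)=1$. They move the nonidentity labels from index $c$ to index $j$. Thus every arc of the cluster receives the identity.

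Distinct clusters share no node except $*$, so these functions extend to a single $h_0$ with $h_0(*)=1$. If $h$ is uniform, then so is $hh_0$. The exposed labels therefore have the law of a uniform transform of the labelling just described. That labelling depends only on the graph and the mask. We can thus sample an incomplete example in polynomial time, up to total variation distance $d2^{-N}$.

*Step 4: Nonnegative weights reveal a colouring.* For each unit square, take the multilinear polynomial in its $12q$ attributes that is 0 on sign vectors encoding labels that meet the square's condition, and 1 on all other sign vectors. Add the polynomials $x_l^2-1$ for $l\le d$. Call these $O(d)$ polynomials $V_j$, and put $V=\sum_jV_j^2$. Then $V$ has degree at most $K$ and vanishes on the support of $P$.

Let $w(x)=e^{-\|x\|^2/(2d)}$. Expanding $e^{\langle x,x'\rangle/d}$ shows that, for a multi-index $\nu$, the function $x^\nu w(x)$ has squared norm $d^{|\nu|}\nu!$ in $\mathcal H$. Hence $\|w\|=1$, $\|Vw\|=O_p(d^{12q+1})$, and $\|V_jw\|^2=O_p(d^{12q})$. We claim that
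$$\sum_i\beta_iw(\omega_i)^eV(\omega_i)=O_p(1/d),\qquad\sum_i\beta_iw(\omega_i)^e\ge\tfrac14, \tag{8}$$
with exponent $e=1,2,0$ in cases (a), (b), (c), respectively.

In case (a), test against $Vw$ and $w$. In case (c), test against $V$ and 1. In case (b), combining (7) for $f$, $-f$, and $0$ and rescaling gives
$$\Big|\sum_i\beta_if(\omega_i)^2-\mathbb Ef(X)^2\Big|\le2\epsilon\|f\|^2\qquad\text{for all }f\in\mathcal H .$$
Apply this to each $V_jw$ and to $w$. This proves (8).

Because the weights are nonnegative, (8) implies that $V(\omega_i)=O_p(1/d)$ for some $i$. The entries of this $\omega_i$ are within $O_p(d^{-1/2})$ of their signs. Each $V_j$ has boundedly many variables and bounded coefficients, so its value at the sign vector of $\omega_i$ is $O_p(d^{-1/2})$. That value is 0 or 1, and hence 0. The sign vector encodes a valid labelling.

Finally, run the algorithm on simulated examples for its allotted time, round every output instance, and accept if one of them encodes a valid labelling. A graph without a colouring is never accepted. A colourable graph is accepted with probability at least $2/3-\operatorname{poly}(N)2^{-N}$. Hence NP = RP. $\square$

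## 7. Conclusion

Any constant fraction of the training attributes, observed at random, suffices for distribution-free kernel regression with polynomial running time and a sample size independent of the dimension. The price of missing values is an exponent of order $1/p$, and this order is optimal. An accurate completed data set can be computed efficiently if its weights may be negative, and is NP-hard to compute otherwise. This gives a precise form to the argument of Dick et al. (2008) against two-step methods.

The results have limits. The constant $C$ produced by our proofs is very large, and we make no claim of practical efficiency. The bound for the support vector machine is exponential in the accuracy and regularization parameters. The masks must be independent, with known rates. Theorem 4 concerns completions that represent the distribution, and does not exclude imputations tailored to a single learner.
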